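\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\title{A Short Proof of the Bounds on Mean Cycle Time\\
in Acyclic Fork-Join Queueing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\normo}[1]{\left\|#1\right\|_{\scriptscriptstyle\oplus}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\maketitle

\begin{abstract}
A short proof is given of Krivulin's bounds on the mean cycle time of an
acyclic fork-join network with infinite buffers, in which the service times at
each node are nonnegative, independent and identically distributed, with finite
mean. The departure times are compared with one explicit timetable. This
comparison shows at once that the mean cycle time exists and that, as is known,
it equals the lower bound. The only probabilistic tools are the strong law of
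large numbers and Fatou's lemma.
\\

\textit{Key-Words:} max-plus algebra, acyclic fork-join network, mean cycle
time, monotone comparison.
\end{abstract}

\section{Introduction}
The mean cycle time $\gamma$ of a queueing network is the long-run time needed
for every server to complete one more service. For acyclic fork-join networks
with infinite buffers, and with independent and identically distributed
(i.i.d.) service times $\tau_{i1},\tau_{i2},\ldots$ of finite variance at each
node $i$, Krivulin \cite{Kriv98} showed that
$$
\max_{i}\Ex[\tau_{i1}]\leq\gamma\leq\Ex\Big[\max_{i}\tau_{i1}\Big].
$$
His proof obtains the existence of $\gamma$ from Kingman's subadditive ergodic
theorem \cite{King73}. It then expands a product of $(\max,+)$ matrices, and
controls a remainder by an inequality for expected maxima \cite{Gumb54,Hart54}.

The lower bound is known to be the exact value. For tandem queues this is proved
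in \cite{Kriv01} from an explicit solution of the recursion, Kingman's theorem
and maximal inequalities. For general acyclic networks it follows from a theorem
on triangular matrices, which rests on moment bounds and inequalities for matrix
products (see \cite[Theorem~4]{Kriv09} and the references there). It also
follows from the decomposition theorem of Baccelli and Liu \cite{Bacc92,BaLi92}
(see \cite[Theorem~3.3]{Merl08}). The most elementary earlier route known to us
is the familiar sample-path induction over the nodes. There one writes each
departure time as a maximum over the possible starts of the last busy period,
and estimates the resulting sums of service times uniformly in the starting
point. An analogous argument for ordinary block triangular matrices can be found
in \cite[Proposition~2.4]{Rast26}.

This paper gives a proof in which the recursion is never solved. We slow the
servers down so that each is slightly slower than those before it, and we
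stagger their starting times. No server then has to wait for a customer, so the
timetable is explicit, and by monotonicity it bounds the true departure times.
Existence, the exact value and both bounds follow together. The argument needs
no subadditive ergodic theorem, expansion over paths, induction over nodes or
maximal inequality, and no assumption on variances.

Only the proof is offered as a contribution, and its ingredients are classical.
Monotone comparison is standard for $(\max,+)$ systems \cite{BCOQ}. The fact
that a sequence with negative drift is bounded above underlies Loynes' analysis
of the single queue \cite{Loyn62}. Shifting the $i$th coordinate in proportion
to $i$ is the $(\max,+)$ form of the usual scaling of a triangular matrix by
$\mathrm{diag}(t,t^{2},\ldots,t^{n})$.

\section{Algebraic Notation and a Lemma}
Put $\varepsilon=-\infty$, and on $\mathbb{R}\cup\{\varepsilon\}$ write
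$x\oplus y=\max(x,y)$ and $x\otimes y=x+y$. For matrices and column vectors of
matching sizes, set
$$
(X\oplus Y)_{ij}=\max(x_{ij},y_{ij}),
\qquad
(X\otimes Y)_{ij}=\max_{l}(x_{il}+y_{lj}).
$$
The product is associative and distributes over $\oplus$. Both operations are
nondecreasing in each argument for the entrywise order.

A diagonal matrix has $\varepsilon$ off the diagonal. The identity is
$E=\mathrm{diag}(0,\ldots,0)$, and $X^{\otimes q}$ denotes the $q$th power of
$X$, with $X^{\otimes0}=E$. The largest entry of a matrix or vector $X$ is
denoted by $\normo{X}$.

\begin{lemma}\label{L-ALG}
Let $D$ and $H$ be square matrices, and let $\bm{v}$ and $\bm{w}$ be vectors
such that $D\otimes\bm{v}\leq\bm{w}$ and $H\otimes\bm{w}\leq\bm{v}$. Then for
every integer $q\geq0$,
$$
(E\oplus D\otimes H)^{\otimes q}\otimes D\otimes\bm{v}\leq\bm{w}.
$$
\end{lemma}
\begin{proof}
Since $D\otimes H\otimes\bm{w}\leq D\otimes\bm{v}\leq\bm{w}$, the matrix
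$E\oplus D\otimes H$ fixes $\bm{w}$. Multiply the inequality
$D\otimes\bm{v}\leq\bm{w}$ by the $q$th power of this matrix.
\end{proof}

\section{Facts from Probability}
The strong law of large numbers says that the averages of an i.i.d. sequence
with finite mean converge to that mean with probability one. Fatou's lemma says
that $\Ex[\liminf\xi_{k}]\leq\liminf\Ex[\xi_{k}]$ for nonnegative random
variables $\xi_{k}$. The following standard consequence of the latter is used
only to pass from sample paths to expected values.

\begin{lemma}\label{L-FAT}
Let $0\leq\xi_{k}\leq\eta_{k}$ be random variables such that $\xi_{k}\to a$ and
$\eta_{k}\to b$ with probability one, where $a$ and $b$ are finite constants. If
$\Ex[\eta_{k}]=b$ for all $k$, then $\Ex[\xi_{k}]\to a$.
\end{lemma}
\begin{proof}
Fatou's lemma for $\xi_{k}$ gives $a\leq\liminf\Ex[\xi_{k}]$, and for
$\eta_{k}-\xi_{k}$ it gives $b-a\leq b-\limsup\Ex[\xi_{k}]$.
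\end{proof}

\section{Fork-Join Networks and a Timetable}
The network consists of $n$ single-server, first-come, first-served queues with
infinite buffers, placed at the vertices of an acyclic directed graph. A node
without predecessors has an unlimited supply of customers. Any other node starts
empty, and can begin its $k$th service only when all its predecessors have
finished theirs. Because the graph is acyclic, we may number the nodes so that
$$
j<i\quad\text{for every edge }(j,i).
$$

Let $\tau_{ik}\geq0$ be the duration of the $k$th service at node $i$, and
$x_{i}(k)$ the time at which it ends. Put
$\T_{k}=\mathrm{diag}(\tau_{1k},\ldots,\tau_{nk})$. Let $G$ be the matrix with
$g_{ji}=0$ if $(j,i)$ is an edge and $g_{ji}=\varepsilon$ otherwise, and let $p$
be the number of edges in a longest path. The system studied in \cite{Kriv98} is
given by $\bm{x}(0)=\bm{0}$ and
\begin{equation}\label{E-SYS}
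\bm{x}(k)=A(k)\otimes\bm{x}(k-1),
\qquad
A(k)=(E\oplus\T_{k}\otimes G^{T})^{\otimes p}\otimes\T_{k}.
\end{equation}
Its $k$th cycle ends at time
$\normo{\bm{x}(k)}=\normo{A(k)\otimes\cdots\otimes A(1)}$.

Write $S_{i}(k)=\tau_{i1}+\cdots+\tau_{ik}$, with $S_{i}(0)=0$. The next lemma
is the core of the proof, and it involves no randomness.

\begin{lemma}\label{L-DET}
Suppose that $S_{i}(k)/k\to\mu_{i}<\infty$ for each $i$, and put
$\mu=\max_{i}\mu_{i}$. Then $\normo{\bm{x}(k)}/k\to\mu$.
\end{lemma}
\begin{proof}
Fix $\delta>0$, and slow the servers down by setting
$$
u_{i}(k)=S_{i}(k)+(\mu-\mu_{i}+i\delta)k,
\qquad\text{so that}\quad
u_{i}(k)/k\to\mu+i\delta.
$$
For $j<i$, the difference $u_{j}(k)-u_{i}(k-1)$ tends to $-\infty$. Hence one
finite number $C\geq0$ bounds these differences above for all $j<i$ and all
$k\geq1$. Stagger the starting times by setting
$$
y_{i}(k)=u_{i}(k)+iC.
$$
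Then $\tau_{ik}+y_{i}(k-1)\leq y_{i}(k)$ for every node $i$, because
$\mu\geq\mu_{i}$. Also $y_{j}(k)-y_{i}(k-1)\leq C+(j-i)C\leq0$ for every edge
$(j,i)$. In matrix form these inequalities read
$$
\T_{k}\otimes\bm{y}(k-1)\leq\bm{y}(k),
\qquad
G^{T}\otimes\bm{y}(k)\leq\bm{y}(k-1),
$$
so Lemma~\ref{L-ALG} gives $A(k)\otimes\bm{y}(k-1)\leq\bm{y}(k)$. As
$\bm{x}(0)\leq\bm{y}(0)$, induction on $k$ yields $\bm{x}(k)\leq\bm{y}(k)$.

On the other hand, $A(k)\geq\T_{k}$, and so
$x_{i}(k)\geq\tau_{ik}+x_{i}(k-1)$. Altogether,
$$
S_{i}(k)\leq x_{i}(k)\leq y_{i}(k).
$$
Taking the maximum over $i$ and dividing by $k$, we obtain
$$
\mu
\leq\liminf_{k\to\infty}\frac{\normo{\bm{x}(k)}}{k}
\leq\limsup_{k\to\infty}\frac{\normo{\bm{x}(k)}}{k}
\leq\mu+n\delta.
$$
Since $\delta>0$ was arbitrary, the lemma follows.
\end{proof}

\section{Networks with Random Service Times}
We can now prove the main theorem of \cite{Kriv98}, including the existence of
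the mean cycle time in both senses used there. The expected value of a matrix is
taken entrywise, with $\Ex[\varepsilon]=\varepsilon$.

\begin{theorem}\label{T-MAIN}
In system (\ref{E-SYS}), suppose that for each $i$ the service times
$\tau_{i1},\tau_{i2},\ldots$ are nonnegative and i.i.d. with finite mean. Any
dependence between different nodes is allowed. Then there is a constant $\gamma$
such that
$$
\frac{1}{k}\normo{\bm{x}(k)}\to\gamma\quad\text{with probability one},
\qquad
\frac{1}{k}\Ex\normo{\bm{x}(k)}\to\gamma,
$$
and it satisfies
\begin{equation}\label{E-BND}
\normo{\Ex[\T_{1}]}=\gamma\leq\Ex\normo{\T_{1}}.
\end{equation}
\end{theorem}
\begin{proof}
By the strong law of large numbers at each of the $n$ nodes, the hypothesis of
Lemma~\ref{L-DET} holds with probability one, with $\mu_{i}=\Ex[\tau_{i1}]$.
This gives the first limit, with
$\gamma=\max_{i}\Ex[\tau_{i1}]=\normo{\Ex[\T_{1}]}$. The inequality in
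(\ref{E-BND}) holds because $\tau_{i1}\leq\normo{\T_{1}}$ for every $i$.

For the second limit, note that $A(k)$ is a product of $p+1$ matrices whose
entries are at most $\tau_{1k}+\cdots+\tau_{nk}$. Each factor raises the largest
entry of a vector by at most this amount, and therefore
$$
0\leq\frac{1}{k}\normo{\bm{x}(k)}\leq\frac{p+1}{k}\sum_{i=1}^{n}S_{i}(k).
$$
The right-hand side has expected value $(p+1)(\mu_{1}+\cdots+\mu_{n})$, and it
converges to this number with probability one. Lemma~\ref{L-FAT} completes the
proof.
\end{proof}

\section{Remarks and Examples}
Independence was used only through the strong law at each separate node.
Theorem~\ref{T-MAIN} therefore remains true if each sequence
$\tau_{i1},\tau_{i2},\ldots$ is nonnegative, stationary and ergodic with finite
mean. The proof is the same, with Birkhoff's ergodic theorem supplying the
convergence of the averages.

To see the purpose of $\delta$, consider two queues in tandem, with all service
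times independent and exponential of mean $1$. If we took $\delta=0$, then
$$
u_{1}(k)-u_{2}(k-1)=\tau_{11}+\sum_{l=1}^{k-1}(\tau_{1,l+1}-\tau_{2l})
$$
would be a nondegenerate random walk with zero drift, and no finite $C$ would
bound it. Any $\delta>0$ makes the drift negative, so that one initial delay
absorbs all later fluctuations. This is why the proof needs no estimate of their
size.

Finally, if node $m$ has the largest mean service time, the gap in (\ref{E-BND})
equals $\Ex[\normo{\T_{1}}-\tau_{m1}]$. The upper bound is thus attained exactly
when $\tau_{m1}=\max_{i}\tau_{i1}$ with probability one. For five nodes with
independent exponential service times of mean $1$, the upper bound is
$137/60\approx2.283$, whereas $\gamma=1$. This agrees with the simulation
estimate $1.005718$ reported in \cite{Kriv98}.

\end{document}
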